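# Extracting a sample of the continuous part of a mixed measure: sharp thresholds for atoms, lines and smooth surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider observations from the sum of a $\beta$-Hölder density $f$, bounded away from zero on the unit cube, and an unknown singular measure. We ask when a randomized map can turn them into a Poisson sample of $f$ alone, of full intensity, with vanishing error in total variation. For $n$ independent bivariate observations, $\beta>1$, and a singular part on $n^a$ unknown lines, this is possible if $a<a^*$ and impossible if $a>a^*$, where $a^*=\min\{\beta/(2\beta+2),\,3(\beta-1)/(4\beta)\}$. We then allow arbitrary points on a fixed number of unknown $\alpha$-Hölder graphs to be added to a Poisson sample, independently of it. In this model we find the exact order of the best error in every dimension, up to a factor $\sqrt{\log n}$ at one value of $\beta$. In the plane it tends to zero if and only if $\alpha>1$ and $\beta>\max\{1+1/\alpha,\,(\alpha+1)/(2\alpha-2)\}$.

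## 1. Introduction

Sabre [13] considers a bivariate probability measure

$$d\mu=f(x)\,dx+d\nu, \tag{1}$$

where $\nu$ consists of finitely many atoms and of measures on finitely many lines. He studies cross-validation for a kernel estimate of $f$. The analysis is carried out for atoms located in known blocks, and its aim is the optimality that cross-validation enjoys when $\nu=0$. Saha and Ramdas [14] treat unknown atoms by discarding repeated observations. Under a lower bound on the masses of the atoms, they recover the usual rates for a kernel estimate and for estimates of functionals, and they ask about other procedures. Liu and Gao [10] give minimax rates under contamination without geometric structure.

These works deal with particular estimates or losses. Here we ask the question behind them: *can everything that is possible with a sample of $f$ be done with a sample of $\mu$?* In Le Cam's terms, we look for one randomized map, depending on neither $f$ nor $\nu$, whose output is close in total variation to a sample of $f$. Every bandwidth selector, test and confidence band can then be used unchanged.

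Deleting points is not enough. Two observations on a line look like any other pair, and a smooth graph can be drawn through a polynomial number of clean observations (Arias-Castro, Donoho, Huo and Tovey [2]; see [1] for the related detection problem). Some singular observations must therefore be hidden without being found.

We give two sharp answers, which to our knowledge are new. Theorem 3.1 finds the critical exponent for the number of atoms or lines in model (1). It has a phase transition at $\beta=\sqrt2$ for atoms and at $\beta=\sqrt3$ for lines. Theorem 4.1 finds the order of the optimal error when any number of points lie on unknown smooth graphs. Both results rest on controlling *where* the undetected points can be, and both go beyond what a bound on their number gives, by a power of $n$.

Several ideas come from earlier work.

- The comparison of experiments is used as in Nussbaum [12], and the adjustment of the sample size follows Low and Zhou [11].
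- Canonne, Gouleakis and Rubinfeld [5] introduced the correction of samples, for discrete distributions.
- Axelrod et al. [3] resample given a sufficient statistic in order to enlarge a sample.
- We use Barbour's generator method [4], a stability property of the kind studied in [6] and [8], and moment matching as in Wu and Yang [16].

The second section defines the deficiency and a resampling operator. The third treats atoms and lines, and the fourth treats curves and surfaces. The proofs are in the fifth section, followed by an application to cross-validation.

## 2. Deficiency and resampling of the observations

We work on $[0,1]^d$. Let $\|\cdot\|_\beta$ be the Hölder norm, with derivatives up to order $\lceil\beta\rceil-1$. Fix $\beta>0$ and $L\ge4$, and put

$$\mathcal F=\Big\{f:\ \|f\|_\beta\le L,\ f\ge 1/L,\ \textstyle\int f\le1\Big\}.$$

A *configuration* $z$ is a finite multiset of points. It has $|z|$ points, of which $z(B)$ lie in $B$. The volume of a cube $Q$ is $|Q|$. The law of the Poisson process of intensity $g$ is $\Pi_g$; for the Mecke formula see [9]. Constants $c,C$ depend only on the fixed parameters, and $n$ is large.

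We write TV for the total variation distance and $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, and we identify variables with their laws in these distances. Recall that $\mathrm{TV}\le H$, that $H^2$ is convex and subadditive over products, and that $H^2(\Pi_g,\Pi_{g'})\le\int(\sqrt g-\sqrt{g'})^2$.

For a class $\mathcal M$ of probability measures (1) with $f\in\mathcal F$, the Le Cam deficiency is

$$\delta_n(\mathcal M)=\inf_T\sup_{\mu\in\mathcal M}\mathrm{TV}\big(T\mu^{\otimes n},\Pi_{nf}\big),$$

where $T$ runs over randomized maps. The target consists of independent points of density $f/\int f$. Their mean number is $n\int f$, as in the continuous part of the data.

Let $\mathcal P$ be a partition into dyadic cubes, called cells. For $Q\in\mathcal P$, rescale $Q$ to the unit cube. Let $\Phi_Q(z)$ be the vector of the sums, over the points of $z$ in $Q$, of all monomials of degree less than $\beta$, including the constant. Put $\Phi=(\Phi_Q)_{Q\in\mathcal P}$. The *resampling* $\mathcal R_{\mathcal P}(z)$ is a draw from a fixed version of the conditional law of $\Pi_1$ given $\Phi=\Phi(z)$. It keeps the local moments of $z$ and forgets everything else.

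## 3. Threshold for atoms and lines

Here $d=2$. Let $\mathcal M_k(q)$ be the class of measures (1) with $f\in\mathcal F$ and $\nu$ carried by $q$ points if $k=0$, or by $q$ lines if $k=1$. Nothing else is assumed on $\nu$, and $q$ may depend on $n$. Put

$$a^*=\min\left\{\frac{\beta}{2\beta+2},\ \frac{k+2}{2k+2}\Big(1-\frac1\beta\Big)\right\}.$$

**Theorem 3.1** *Let $k\in\{0,1\}$ and $\delta_n=\delta_n(\mathcal M_k(q))$.*

- *i) If $\beta>1$ and $q\le n^a$ with $a<a^*$, then $\delta_n\to0$.*
- *ii) If $\beta>1$ and $q\ge n^a$ with $a>a^*$, then $\liminf\delta_n>0$.*
- *iii) If $\beta\le1$ and $q\ge2$, then $\liminf\delta_n>0$.*

Call a point of $z$ *exposed* if it lies in the affine hull of at most $k+1$ other members of $z$. Put $r=k+2$. Apart from an adjustment of the sample size (lemma 5.2), the map in i) is the following.

- a) Give each point one of two colours at random. Let $V$ consist of the exposed points that are not in the affine hull of $k+1$ or fewer points of the opposite colour. Put $\omega_Q=V(Q)+\log n$.
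- b) Starting from the unit square, split a square $Q$ into four as long as $n|Q|\ge4(\log n)^2q^{2-2/r}\omega_Q^{2/r}$. This gives $\mathcal P$.
- c) Delete all exposed points and apply $\mathcal R_{\mathcal P}$.

The points of $V$ are those that only just gave themselves away. They indicate where unexposed singular points may be numerous, and the cells are made larger there.

## 4. Asymptotic optimality theorem for curves and surfaces

Fix $1\le k<d$, $\alpha>0$ and $q\ge1$, and put $\gamma=d-k$. A *graph* is, up to a permutation of the coordinates, the graph of a map $\varphi:[0,1]^k\to[0,1]^\gamma$ whose components have $\|\cdot\|_\alpha\le L$. A configuration is *admissible* if it lies on a union of $q$ graphs. With $X\sim\Pi_{nf}$, define

$$\Delta_n=\inf_T\ \sup_{f\in\mathcal F}\ \sup_{y\text{ admissible}}\mathrm{TV}\big(T(X+y),\Pi_{nf}\big).$$

The singular observations $y$ may thus have any number and any joint law, provided that they are independent of $X$. Put

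$$\rho=\frac{k}{k+\alpha\gamma},\qquad \kappa=\min\left\{\frac{2\beta(1-\rho)}{2\beta+\gamma},\ \frac{\beta(2-\rho)}{2\beta+d}\right\}-\frac12 .$$

**Theorem 4.1** *If $\beta\ne(\alpha-\frac12)\gamma$, then*

$$c\min(1,n^{-\kappa})\le\Delta_n\le C\min(1,n^{-\kappa}).$$

*If $\beta=(\alpha-\frac12)\gamma$, the same holds with an additional factor $\sqrt{\log n}$ on the right.*

**Corollary 4.1** *We have $\Delta_n\to0$ if and only if*

$$2\rho+\frac{d-k}{2\beta}<1\qquad\text{and}\qquad\rho+\frac d{2\beta}<1 .$$

*Under these conditions $\delta_n(\mathcal M)\to0$ for the class of all measures (1) with $f\in\mathcal F$ and $\nu$ carried by $q$ graphs.*

For $\kappa>0$ the map is the following. Let $\mathcal P$ be the grid of dyadic side $h\asymp h_*$, where $\sqrt n\,h_*^\beta=n^{-\kappa}$. Let $t$ be $C_1n^\rho h^k$, $C_1\log n$ or $C_1$, according as $\beta$ is larger than, equal to or smaller than $(\alpha-\frac12)\gamma$. Here $C_1$ is a large constant. Ties are broken by a fixed lexicographic order on configurations.

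- a) Delete the largest admissible subconfiguration.
- b) In each cell, delete the largest admissible subconfiguration of what remains there, if it has more than $2t$ points.
- c) Apply $\mathcal R_{\mathcal P}$.

These operations are measurable, because admissible tuples form closed sets by the Arzelà–Ascoli theorem.

## 5. Proofs

### 5.1. Three lemmas

**Lemma 5.1** *i) Let $X\sim\Pi_{nf}$ with $f\in\mathcal F$. For a fixed partition and any random configuration $W$,*

$$\mathrm{TV}(\mathcal R_{\mathcal P}(W),\Pi_{nf})\le \mathrm{TV}(\Phi(W),\Phi(X))+C\Big(n\sum_{Q}|Q|^{1+2\beta/d}\Big)^{1/2}.$$

*ii) Let $X$ be Poisson with intensity at least $\lambda/(L|Q|)$ on $Q$. For every fixed configuration $y$,*

$$H(\Phi_Q(X+y),\Phi_Q(X))\le C\,y(Q)/\sqrt\lambda .$$

*Proof.* i) On each cell let $\log g$ be a Taylor polynomial of $\log f$, so that $|f-g|\le C|Q|^{\beta/d}$. The density of $\Pi_{ng}$ with respect to $\Pi_1$ is a function of $\Phi$. Hence $\mathcal R_{\mathcal P}$ preserves $\Pi_{ng}$, and $\mathrm{TV}(\mathcal R_{\mathcal P}(X),\Pi_{nf})\le2H(\Pi_{nf},\Pi_{ng})$. This gives i).

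ii) Adding an independent variable decreases $H$. By this fact and the triangle inequality, we may suppose that $X$ is uniform on $Q$ with mean size $\lambda/L$, and that $y$ is one point.

Let $\phi$ be the vector of nonconstant monomials, if there are any. Its partial derivatives at the various points span the whole space, since a nonconstant polynomial has nonzero gradient. So for some $J$ the map $(x_1,\dots,x_J)\mapsto\sum\phi(x_i)$ is somewhere a submersion. The law of this sum for uniform points therefore dominates $c\,g_0$, where $g_0$ is a probability density with finite Fisher information.

It follows that the law of a sum of $i$ terms is a mixture of laws having the convolution factor $g_0^{*B}$, with $B$ binomial $(\lfloor i/J\rfloor,c)$. The Fisher information of $g_0^{*B}$ is at most $C/B$, because its score is a conditional mean of the average of $B$ independent scores. A bounded shift of the sum thus changes its law by at most $CE(B+1)^{-1}\le C/(i+1)$ in $H^2$.

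Let $x$ be an independent uniform point and $N=X(Q)$. By convexity,

$$H^2(\Phi_Q(X+y),\Phi_Q(X+x))\le CE(N+1)^{-1}\le C/\lambda .$$

Finally, $X+x$ has density $N/EN$ with respect to $X$, so $H^2(X+x,X)\le L/\lambda$. ∎

**Lemma 5.2** *Let $n'=n-\sqrt n\log n$. Suppose that a map turns a Poisson process of intensity $n'\mu$ into $\Pi_{n'f}$ with error $o(1)$, uniformly over $\mathcal M$. Then $\delta_n(\mathcal M)\to0$.*

*Proof.* A Poisson variable of mean $n'$ is at most $n$ with probability $1-o(1)$, so the sample yields $\Pi_{n'f}$ up to $o(1)$. Split this process at random into halves $X_1,X_2$. A histogram $\hat f$ built from $X_1$ has $E\|\hat f-f\|_2^2\le Cn^{-c}$. Add to $X_2$ a Poisson process of intensity $(n-n')\hat f$. Given $X_1$, the result is within $C\log n\,\|\hat f-f\|_2$ of $\Pi_{(n-n'/2)f}$ in $H$. Its union with $X_1$ is therefore within $o(1)$ of $\Pi_{nf}$. ∎

The lower bounds rest on the fact that a good map must transmit local fluctuations. Take the grid of dyadic side $h$, with $\lambda=nh^d\ge2$. Cut each cell across the first coordinate into halves $Q_{+1},Q_{-1}$, and put $\sigma=\pm1$ on $Q_{\pm1}$. For an input $Z$ and a map $T$, define

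$$\xi_Q=\lambda^{-1/2}\sum_{x\in Z\cap Q}\sigma(x),\qquad b_Q=\text{sign of}\sum_{x\in T(Z)\cap Q}\sigma(x),$$

with a fair coin in case of a tie. Put $c_Q=E(\xi_Qb_Q)$ for $Z\sim\Pi_n$.

**Lemma 5.3** *There is $c_0>0$ with the following property. Suppose that $\mathrm{TV}(T\Pi_{2nf},\Pi_{nf})\le\epsilon$ for all $f\in\mathcal F$ with $\int f=1/2$.*

*i) If $\epsilon\le c_0\min(1,\sqrt n\,h^\beta)$, the average of the $c_Q$ is at least $1/4$.*

*ii) Let $\mathcal Q$ be a set of $K$ cells on which this average is at least $1/4$. For $\theta\in\{\pm1\}^{\mathcal Q}$, let $P_\theta$ be laws with $\mathrm{TV}(TP_\theta,\Pi_{n/2})\le\epsilon$. Suppose that, for some integrable $\Lambda_0$ not depending on $\theta$, the signed measures*

$$P_\theta-\Big(\Lambda_0+sK^{-1/2}\sum_{Q\in\mathcal Q}\theta_Q\xi_Q\Big)\Pi_n$$

*have norm at most $s/16$. Then $\epsilon\ge s/32$.*

*Proof.* For a set of $K$ cells let $G_\theta=\operatorname{sgn}\sum\theta_Qb_Q$, with $\operatorname{sgn}0=0$. Averaging over uniform $\theta$ gives

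$$E_\theta G_\theta=0,\qquad E_\theta\Big[G_\theta K^{-1/2}\sum\theta_Q\xi_Q\Big]=\frac{e_K}K\sum\xi_Qb_Q, \tag{2}$$

where $e_K=E|K^{-1/2}\sum\theta_Q|\ge1/2$. Here and below we use $E|S|\ge(ES^4)^{-1/2}$ when $ES^2=1$. In ii), (2) gives $2\epsilon\ge s/8-s/16$, as required.

For i), use all $K=h^{-d}$ cells. Let $\psi_Q$ be the copies of a fixed smooth function, supported inside a cell and odd across its middle, with $|\psi_Q|\le1$ and $\|\sum\psi_Q-\sigma\|_2\le1/200$. Put

$$g_\theta=1+sn^{-1/2}\sum\theta_Q\psi_Q,\qquad s=c\min(1,\sqrt n\,h^\beta).$$

Take $c\le1/200$ so small that $g_\theta/2\in\mathcal F$. The density of $\Pi_{ng_\theta}$ with respect to $\Pi_n$ is $\prod_{x\in Z}g_\theta(x)$. Its terms of degree at least two have squared $L^2$ norm at most $e^{s^2}-1-s^2\le s^4$. It is therefore within $s/100$ of $1+sK^{-1/2}\sum\theta_Q\xi_Q$ in $L^2$. By (2), the mean of $G_\theta$ under $T\Pi_{ng_\theta}$, averaged over $\theta$, is at most $se_K\bar c+s/100$, where $\bar c$ is the average of the $c_Q$.

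Apply the same computation to the identity map at intensity $n/2$. Then $s$ becomes $s/\sqrt2$, and $\bar c$ becomes $E|\xi_Q|\ge(3+2/\lambda)^{-1/2}\ge1/2$, with $\xi_Q$ normalized accordingly. The two means differ by at most $2\epsilon$. Hence $\bar c\ge2^{-3/2}-0.04-4\epsilon/s\ge1/4$ for small $c_0$. ∎

### 5.2. Proof of the theorem 3.1

**Proof of i).** By lemma 5.2 we may take the data to be $X+Y$, with $X\sim\Pi_{nf}$ and $Y$ an independent Poisson process of intensity $n\nu$. Almost surely no point of $X$ takes part in an affine dependence among at most $r$ points. So the points retained in c) are $X+U$, where $U$ consists of the unexposed points of $Y$. Moreover $(U,V,\mathcal P)$ depends only on $Y$ and its colours.

Among $r$ points on one component (atom or line), one is exposed by the others. Thus $|U|\le(k+1)q$.

Let $Y_1,Y_2$ be the colour classes, and let $A$ be the set of locations outside all affine hulls of at most $k+1$ points of $Y_1$. By the Mecke formula, $E\,n\nu(A)/2$ is the mean number of points of $Y_1$ that are unexposed in $Y_1$, which is at most $(k+1)q$. The points of $V\cap Y_2$ lie in $A$. By symmetry $E|V|\le4q$, so $|V|\le q\log n$ with probability $1-o(1)$. On this event the unit square is split, since $a<1/2$. Every cell then satisfies

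$$(\log n)^2q^{2-2/r}\omega_Q^{2/r}\le n|Q|\le4(\log n)^2q^{2-2/r}\omega_Q^{2/r}. \tag{3}$$

We claim that, with probability $1-o(1)$ uniformly in $\nu$,

$$\sum_{Q\in\mathcal P}U(Q)^2\omega_Q^{-2/r}\le Cq^{2-2/r}\log n. \tag{4}$$

It suffices to treat $U\cap Y_2$. Condition on $Y_1$, and write $Y_2\cap A=\sum_{i\le q}Y^i$, where the $Y^i$ are independent Poisson processes, each on one component. Let $U^i$ and $V^i$ be the points of $Y^i$ that are unexposed and exposed in $Y^i$. Then

$$U\cap Y_2\le\sum U^i,\qquad \sum V^i\le V,\qquad |U^i|\le k+1 .$$

Define the additive set function $u(B)=\sum_iEU^i(B)$ and the subadditive one $v(B)=\sum_iP(V^i(B)\ge1)$. With $p_i=\min(1,EY^i(B))$, we have $EU^i(B)\le2p_i$ and $P(V^i(B)\ge1)\ge P(Y^i(B)\ge r)\ge cp_i^r$. Hölder's inequality gives, for every Borel set $B$,

$$u(B)\le Cq^{1-1/r}v(B)^{1/r}. \tag{5}$$

By Chernoff's bounds, with probability $1-O(1/n)$ all dyadic squares of area at least $1/n$ satisfy

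$$\sum_iU^i(Q)\le C(u(Q)+\log n),\qquad v(Q)\le C\omega_Q .$$

The cells with $u(Q)\le\log n$ then contribute at most $C|U|\log n\le Cq\log n$ to (4). The others fall into $O(\log n)$ groups, on each of which $x\le u(Q)/\omega_Q<2x$ for some $x$. Let $\Omega$ be the sum of the $\omega_Q$ over one group. Applying (5) to its union gives $x\Omega\le Cq^{1-1/r}\Omega^{1/r}$. Since $2-2/r\ge1$, the sum over the group satisfies

$$\sum u(Q)^2\omega_Q^{-2/r}\le4x^2\Omega^{2-2/r}\le Cq^{2-2/r}.$$

This proves (4).

Now condition on $Y$ and its colours. By lemma 5.1 ii), (3) and (4),

$$H^2(\Phi(X+U),\Phi(X))\le C\sum_Q\frac{U(Q)^2}{n|Q|}\le\frac C{\log n}.$$

It remains to bound the last term in lemma 5.1 i). For cells with $V(Q)\le\log n$ we use (3) and $\sum|Q|\le1$. For the others we use (3), $\sum V(Q)\le q\log n$ and $2(1+\beta)/r\ge1$. We obtain

$$n\sum_Q|Q|^{1+\beta}\le Cn\Big(\frac{q^{2-2/r}\log^3n}{n}\Big)^{\beta}+Cn\Big(\frac{q^2\log^3n}{n}\Big)^{1+\beta}.$$

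Both terms tend to zero when $a<a^*$.

**A reduction for ii) and iii).** Let a map have error $\epsilon_n$ on $\mathcal M_k(q)$. Consider pairs $(f,\nu)$ with at most $q-1$ components and with total mass within $1/(\sqrt n\log n)$ of $1/2$. Complete such a pair to a probability measure by an atom at the origin.

In a sample of size $n$, the number of observations from $f\,dx+\nu$ is within $o(1)$ of a binomial $(n,1/2)$ in total variation. The sample can therefore be simulated, up to $o(1)$, from a Poisson process of intensity $2n(f\,dx+\nu)$. We obtain a map $T$ that sends this process to $\Pi_{nf}$ with error $\epsilon=\epsilon_n+o(1)$. By convexity this remains true for random $\nu$ that meet the conditions with probability $1-o(1)$. In ii) we may take $q=\lceil n^a\rceil$.

**Proof of ii) when $a>\beta/(2\beta+2)$.** Let $\psi$ be a smooth density supported inside the unit square. Put

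$$f_0=\tfrac12,\qquad f_1=\tfrac12+cw^\beta\psi(\cdot/w),\qquad w=n^{-1/(2\beta+2)}\log n .$$

Then $n\int(f_1-f_0)^2\to\infty$, so $\mathrm{TV}(\Pi_{nf_0},\Pi_{nf_1})\to1$. Also $M=2n\int(f_1-f_0)=n^{\beta/(2\beta+2)+o(1)}$.

Take $p=n^{-b}$ with $0<b<a-\beta/(2\beta+2)$, and an integer $J\ge1/b$. The Vandermonde system

$$\sum_{i=1}^Jx_i(ip)^j=M\,1_{\{j=1\}},\qquad1\le j\le J,$$

has a solution with $|x_i|\le CM/p$. For each $i$, let $\nu_0$ have a Poisson number, of mean $x_i^+e^{ip}$, of atoms of mass $ip/(2n)$. Their positions are independent, with density proportional to $f_1-f_0$. Define $\nu_1$ in the same way with $x_i^-$. The mean number of atoms is $o(q)$ and the mean mass is $O(M/n)$, so the reduction applies.

Under either $(f_0,\nu_0)$ or $(f_1,\nu_1)$, the points of multiplicity $j=1,2,\dots$ form independent Poisson processes. By the system, their intensities agree for $j\le J$. Larger multiplicities occur with probability $O(Mp^J)\to0$. The two inputs are thus $o(1)$ apart, and $2\epsilon\ge1-o(1)$.

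**Proof of ii) when $a(2-2/r)>1-1/\beta$.** Take a grid with $\lambda\asymp n^b$, where $1-1/\beta<b<\min\{1,a(2-2/r)\}$. Then $\sqrt n\,h^\beta\to\infty$. By lemma 5.3 i), either $\epsilon>c_0$ or some cell has $c_Q\ge1/4$. Fix such a cell and $\theta=\pm1$.

Define a random probability measure as follows. Draw a uniform point of $Q_\theta$. If $k=0$, take the Dirac measure at this point. If $k=1$, take the uniform law on the chord of $Q_\theta$ through it in a uniform direction. In both cases the mean measure is uniform on $Q_\theta$.

Let $f=1/2$, $s=1/64$ and $p=2s\sqrt\lambda/q$. Let $2n\nu$ be $p$ times the sum of a Poisson$(q/2)$ number of independent copies of this random measure. The reduction applies because $b<1$. Moreover $qp^r\to0$, so with probability $1-o(1)$ no component yields $r$ or more points.

For $k=1$, the components that yield two points are also negligible. To see this, rescale $Q$ to the unit square, so that the clean intensity is $\lambda$. A pair $(x,x')$ has density at most $C|x-x'|^{-2}$. The inverse length of the chord has bounded mean, so $P(|x-x'|\le\lambda^{-1/2})\le C\lambda^{-1/2}$. Conditionally on the complement, the pair has a density $g\le C\lambda$ with bounded marginals. Adding it to the clean process gives the likelihood ratio $\lambda^{-2}\sum_{x\ne x'}g(x,x')$, whose variance is at most

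$$C/\lambda+2\lambda^{-2}\|g\|_2^2\le C/\lambda .$$

Each pair thus costs $C/\sqrt\lambda$ in total variation. The mean number of pairs is at most $p\sqrt\lambda$, so together they cost $O(p)\to0$.

The single points form a uniform Poisson process on $Q_\theta$ with mean size $(s+o(1))\sqrt\lambda$. Their addition gives the likelihood ratio

$$1+\frac{2s}{\sqrt\lambda}\Big(Z(Q_\theta)-\frac\lambda2\Big)=1+s\frac{Z(Q)-\lambda}{\sqrt\lambda}+s\theta\xi_Q,$$

up to $2s^2+o(1)$ in $L^2$. Lemma 5.3 ii) with $K=1$ gives $\epsilon\ge s/32$.

**Proof of iii).** Take $2\le\lambda<8$, so that $\sqrt n\,h^\beta\ge1$, and choose $Q$ as above. Let $f=1/2$, and let $2n\nu$ be one atom of small constant mass $p$ at a uniform point of $Q_\theta$. Up to $p^2$ in norm, the input has density $e^{-p}(1+2pZ(Q_\theta)/\lambda)$ with respect to $\Pi_n$. Lemma 5.3 ii) applies with $s=pe^{-p}/\sqrt\lambda$. ∎

### 5.3. Proof of the theorem 4.1: upper bound

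Put

$$S(h)^2=\frac{n^\rho\max(1,n^\rho h^k)}{nh^d}.$$

The definition of $\kappa$ says that $S(h_*)=\sqrt n\,h_*^\beta=n^{-\kappa}$. Evaluating both sides of this equation at $h=n^{-\rho/k}$ shows that the exponent of $n$ in $n^\rho h_*^k$ has the sign of $\beta-(\alpha-\frac12)\gamma$. We may suppose that $\kappa>0$. Then $\lambda=nh^d\to\infty$.

**Clean points on graphs.** Let $m=C_1n^\rho$. Let $\mathcal E$ be the event that every admissible subconfiguration of $X$ has at most $m$ points, and at most $t$ in each cell. We show that $P(\mathcal E^c)\le n^{-4}$.

A ball of the $\alpha$-Hölder space on $[0,1]^k$ has $w$-entropy at most $Cw^{-k/\alpha}$ in the uniform norm [7]. Apply this to the Taylor remainder on a cube of side $\ell$, with $w=n^{-\alpha\rho/k}$, and discretize the Taylor coefficients. Above this cube, every graph then lies in one of $\exp\{C(n^\rho\ell^k+\log n)\}$ tubes of radius $w$.

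The number of points of $X$ in a tube is Poisson, with mean $\bar\mu\le Cn\ell^kw^\gamma=Cn^\rho\ell^k$. It is at least $j$ with probability at most $(e\bar\mu/j)^j$. A union bound with $\ell=1$ and $\ell=h$ proves the assertion for large $C_1$. When $n^\rho h^k$ is a negative power of $n$, so is $\bar\mu$, which is why a constant $t$ suffices.

**Errors of the deletion.** Fix an admissible $y$. After a) and b) we are left with

$$W=X-D(X)+R(X),$$

where $D(X)$ consists of the deleted points of $X$, and $R(X)$ of the retained points of $y$. On $\mathcal E$,

$$|D|,\,|R|\le2m,\qquad D(Q),\,R(Q)\le2t\quad\text{for all }Q. \tag{6}$$

Indeed, step a) deletes at least $|y|$ points, of which at most $m$ are in $X$. So it leaves at most $m$ points of $y$. A deletion in b) removes at most $t$ points of $X$ and more than $t$ points of $y$, so b) removes at most $m$ points of $X$ in all. By maximality it leaves at most $t$ points of $y$ in its cell. A cell without deletion contains at most $2t$ of them.

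The rule is also *stable*:

$$x\in X,\ x\notin D(X)\quad\Longrightarrow\quad D(X-x)=D(X),\quad R(X-x)=R(X). \tag{7}$$

This holds because removing $x$ only removes competitors of the configurations that were selected.

Put $F_Q=\int_Q1\{x\in D(X+x)\}\,nf(x)\,dx$. We claim that

$$E\sum_QF_Q\le Cm,\qquad E\sum_QF_Q^2\le Cmt. \tag{8}$$

By the Mecke formula the first mean is $E|D|$. The second is the mean number of ordered pairs $x\ne x'$ of $X$, in a common cell, with $x\in D(X-x')$ and $x'\in D(X-x)$. By (7), one point of such a pair is in $D(X)$. The event $\mathcal E$ passes to subconfigurations, so by (6) there are at most $2\cdot2m\cdot2t$ such pairs on $\mathcal E$. The complement contributes at most $E|X|^21_{\mathcal E^c}\le C$. This proves (8).

**Interpolation.** The errors depend on $X$, so lemma 5.1 ii) cannot be applied directly. Fix a measurable $G$ with values in $[0,1]$. For $0\le s\le1$, let $X_s\sim\Pi_{snf}$ be independent of everything else, and let $z^{(s)}$ be $z$ with each point removed with probability $s$. Define

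$$G_s(z,y')=EG\big(\Phi(z^{(s)}+y'+X_s)\big),\qquad \nabla_s(x;z,y')=G_s(z,y'+x)-G_s(z,y').$$

Differentiation gives

$$\partial_sG_s(z,y')=\int\nabla_s(x;z,y')\,nf(x)\,dx-\sum_{x\in z}\nabla_s(x;z-x,y').$$

Take $z=X-D$ and $y'=R$. By the Mecke formula and (7), the mean of the sum cancels the part of the integral where $x\notin D(X+x)$. Thus

$$\frac d{ds}EG_s(X-D,R)=E\int1\{x\in D(X+x)\}\,\nabla_s(x;X-D,R)\,nf(x)\,dx. \tag{9}$$

For fixed $s,z,y'$, let $P_Q$ be the law of $\Phi_Q(X_s)$ and $P_Q^x$ that of $\Phi_Q(X_s+x)$. Regard $G(\Phi(z^{(s)}+y'+X_s))$ as a function of $\Phi_Q(X_s)$, integrate out all other variables, and subtract the mean. Call the result $g_Q$. Then $|g_Q|\le1$. Since the cells are independent, $\sum_Q\|g_Q\|^2\le1$, with norms in $L^2(P_Q)$.

Use the identity $p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$ and lemma 5.1 ii). For $x\in Q$ we obtain

$$|\nabla_s(x;z,y')|=\Big|\int g_Q\,d(P_Q^x-P_Q)\Big|\le\frac{C\|g_Q\|}{\sqrt{s\lambda}}+C\min\Big(1,\frac1{s\lambda}\Big).$$

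By the Cauchy–Schwarz inequality and (8), the integral of (9) over $[0,1]$ is at most $C\sqrt{mt/\lambda}+Cm\log\lambda/\lambda$ in absolute value.

At $s=0$ the mean is $EG(\Phi(W))$. At $s=1$ it is $EG(\Phi(R+X_1))$, where $X_1$ is independent of $R$. By lemma 5.1 ii) and (6), the latter is within $C\sqrt{mt/\lambda}+n^{-4}$ of $EG(\Phi(X))$. Lemma 5.1 i) now gives

$$\Delta_n\le C\Big(\sqrt n\,h^\beta+\sqrt{mt/\lambda}+m\log\lambda/\lambda\Big).$$

Finally $mt/\lambda\le CS(h_*)^2=Cn^{-2\kappa}$, with a further factor $\log n$ in the exceptional case. This proves the upper bound.

### 5.4. Proof of the theorem 4.1: lower bound

We may suppose that $\rho<1/2$, that is, $\alpha\gamma>k$. Otherwise, increase $\alpha$ until $\rho$ is just below $1/2$, where $\kappa$ is still negative. The graphs built below are constants plus functions of arbitrarily small norm, so they remain admissible.

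Let $h$ be the smallest dyadic number with $h\ge h_*$ and $S(h)\le1/2$. Then

$$S(h)\asymp\min(1,n^{-\kappa}),\qquad \sqrt n\,h^\beta\ge n^{-\kappa},\qquad \lambda=nh^d\ge2 .$$

Take a map with error $\epsilon$, and precede it by keeping each point with probability $1/2$. The resulting map $T$ sends $X+y$, for $X\sim\Pi_{2nf}$, to within $\epsilon$ of $\Pi_{nf}$. If $\epsilon>c_0\min(1,n^{-\kappa})$ we are done. Otherwise lemma 5.3 i) gives a row $[0,1]^k\times\Gamma$ of $K=h^{-k}$ cells on which the average of the $c_Q$ is at least $1/4$. From now on $f=1/2$.

Choose a small dyadic constant $\eta$, and then a much smaller constant $\eta'$. Only constants with a subscript $\eta$ depend on $\eta$, while $\asymp$ may depend on both. Take a dyadic $\ell$ such that $m=\ell^{-k}$ satisfies $m\le\eta'n^\rho$ and $m\asymp n^\rho$. After multiplying $\ell$ by $1/\eta$ if necessary, either $\ell\le h/2$ or $\eta\ell\ge h$. Divide the row into $m$ columns $B_i\times\Gamma$, where the $B_i$ are the dyadic cubes of side $\ell$. The uniform density on a column is $\bar p=mh^{-\gamma}$.

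**A hidden graph.** Choose $\delta<1$ and $\alpha'$ with $k/\gamma<\alpha'<\delta\alpha$. A dyadic cube $B\subset[0,1]^k$ of side $2^j\ell$ has *level* $j$. Its *core* is obtained by removing a margin of width

$$g_j=\ell\max\{\eta,\lfloor\eta2^{\delta j}\rfloor\}\ge\tfrac12\eta^2\ell\,2^{\delta j}.$$

Let $\chi_B$ be a smooth cutoff with values in $[0,1]$, supported inside $B$ and equal to 1 on the core, with derivatives of order $i$ bounded by $C_ig_j^{-i}$.

Put $w_j=c_\eta\min(\ell^\alpha,h)2^{\alpha'j}$ with $c_\eta\le\eta$. Let $J$ be the largest integer with $2^J\ell\le1$ and $\sum_{j\le J}w_j\le\eta h$. Define

$$\varphi=\zeta_0+\sum_{j=0}^Jw_j\sum_{B\text{ of level }j}\zeta_B\chi_B .$$

Here the $\zeta$ are independent, $\zeta_B$ is uniform on $[0,1]^\gamma$, and $\zeta_0$ is uniform on the cube of side $(1-\eta)h$ at the lower corner of $\Gamma$. Then $\varphi$ takes values in $\Gamma$. Also $\|\varphi-\zeta_0\|_\alpha\le C\sum w_jg_j^{-\alpha}$, which is as small as we wish for small $c_\eta$.

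Call column $i$ *good* if the core of $B_i$ lies in the cores of all its ancestors up to level $J$. Level $j$ spoils a fraction at most $2k\eta2^{-(1-\delta)j}$ of the columns, so at most $C\eta m$ columns are bad. In a good column, $\varphi$ is constant on the core of $B_i$. Let $Y_i$ be the point of the graph above an independent uniform point of this core.

For a set $A$ of good columns, let $p_A$ be the joint density of $(Y_i)_{i\in A}$. We have $p_i\le(1+C\eta)\bar p$, and hence

$$\|p_i-\bar p\,1_{B_i\times\Gamma}\|_2^2\le C\eta\bar p. \tag{10}$$

We claim that

$$\sum_{|A|\ge2}|A|\,n^{-|A|}\|p_A\|_2^2\le\eta\,m\bar p/n. \tag{11}$$

Let $j(i,i')$ be the largest level at most $J$ at which $B_i$ and $B_{i'}$ have different ancestors. List $A$ in any order $i_1,\dots,i_a$. At level $j=\min_{l'<l}j(i_l,i_{l'})$, the height of $Y_{i_l}$ contains a term $w_j\zeta_B$ that is absent from the earlier heights. Its conditional density is therefore at most $w_j^{-\gamma}$, and

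$$\|p_A\|_2^2\le\|p_A\|_\infty\le2h^{-\gamma}(2m)^a\prod_{l=2}^a\sum_{l'<l}w_{j(i_l,i_{l'})}^{-\gamma}.$$

Moreover,

$$\Sigma:=\max_{i'}\sum_{i\ne i'}w_{j(i,i')}^{-\gamma}\le\sum_{j<J}2^{(j+1)k}w_j^{-\gamma}+mw_J^{-\gamma}\le C_\eta(\ell^{-\alpha\gamma}+mh^{-\gamma}).$$

Here we used $\alpha'\gamma>k$, and the fact that either $m=2^{Jk}$ or $w_J\ge c\eta h$. Sum over ordered lists and divide by $a!$. The sets of size $a$ then contribute at most $(4m\bar p/n)(2m\Sigma/n)^{a-1}$ to (11). Since

$$m\Sigma/n\le C_\eta\big(m^{1/\rho}/n+m^2/(nh^\gamma)\big)\le C_\eta\eta',$$

inequality (11) follows for small $\eta'$.

Let $I$ be a set of good columns, $Y=(Y_i)_{i\in I}$, and $X,Z\sim\Pi_n$. For a tuple $\mathbf z$ of points of $Z$, one in each column of $I$, put $\pi(\mathbf z)=n^{-|I|}p_I(\mathbf z)$. The Mecke formula gives, for bounded $F$,

$$EF(Y,X+Y)=E\sum_{\mathbf z}\pi(\mathbf z)F(\mathbf z,Z),\qquad E\sum_{\substack{\mathbf z,\mathbf z'\text{ agreeing}\\ \text{exactly on }A}}\pi(\mathbf z)\pi(\mathbf z')=n^{-|A|}\|p_A\|_2^2. \tag{12}$$

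**First case: $\ell\le h/2$.** Put $s^2=m\bar p/n$, so that $s\asymp S(h)$. Given signs $\theta_Q$ on the row, let $I$ consist of the good columns inside the halves $Q_{\theta_Q}$. By (12), $X+Y$ has density $\sum_{\mathbf z}\pi(\mathbf z)$ with respect to $\Pi_n$. Its orthogonal projection on constants and linear statistics is

$$1+\sum_{i\in I}\Big(n^{-1}\sum_{z\in Z}p_i(z)-1\Big).$$

By (11) and (12), the remainder has squared norm at most $\eta s^2$.

Now replace $\sum_Ip_i$ by $\bar p\sum_Q1_{Q_{\theta_Q}}$. By (10) and the bound on the number of bad columns, this changes the projection by at most $C\sqrt\eta\,s$ in $L^2$. The result has the form $\Lambda_0+\frac s2K^{-1/2}\sum\theta_Q\xi_Q$. For small $\eta$, lemma 5.3 ii) gives $\epsilon\ge s/64$.

**Second case: $\eta\ell\ge h$.** Put $s^2=m/\lambda=K\bar p/n$, so that again $s\asymp S(h)$. Let $I$ consist of all good columns. Below, $z$ runs over the points of $Z$ in the row. We write $\sigma_z=\sigma(z)$, and $b_z$ for the value of $b_Q$ on the cell of $z$. Put $\pi_z=\sum_{\mathbf z\ni z}\pi(\mathbf z)$, which is zero in bad columns.

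For $z$ in a good column $i$, the conditional mean of $\pi_z$ given $z$ is $p_i(z)/n$. By (12), the squared deviations from these means have total expectation equal to the left side of (11). Together with (10) and the bound on bad columns, this gives

$$E\sum_z(\pi_z-\bar p/n)^2\le C\eta\,m\bar p/n. \tag{13}$$

Let $\mathcal G$ record the points of $Z$ up to reflection across the middle of their cells. The cores of the $B_i$ are unions of bases of cells, so the weights $\pi$ are $\mathcal G$-measurable. Given $\mathcal G$, the $\sigma_z$ are independent fair signs.

Order the columns. Let $\mathcal G_z$ be generated by $\mathcal G$, the $K$ signs $b_Q$ of the row, and the signs $\sigma$ in the columns before that of $z$. Given $\mathcal G$, conditioning on the $b_Q$ lowers the joint entropy of the $\sigma_z$ by at most $K\log2$. A sign of mean $u$ has entropy at most $\log2-u^2/2$. The chain rule therefore gives $E\sum_zE(\sigma_z\mid\mathcal G_z)^2\le2K$. Consequently, for $\mathcal G_z$-measurable $v_z$,

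$$\Big|E\sum_zv_z\sigma_z\Big|\le\Big(2K\,E\sum_z|v_z|^2\Big)^{1/2}. \tag{14}$$

For a small constant $\tau$, with $\mathrm i^2=-1$, define

$$M_i(\mathbf z)=\prod_{j\in I,\ j<i}\big(1+\mathrm i\tau m^{-1/2}\sigma_{z_j}b_{z_j}\big),$$

and let $M$ be the product over all of $I$. Their squared moduli are at most $e^{\tau^2}$. Let $E^*$ denote the mean with $\mathbf z=Y$ and input $X+Y$.

The $Y_i$ lie in distinct cells. So these products would have mean 1 if the output had law $\Pi_{n/2}$ given $Y$. Hence

$$|E^*M-1|\le4\epsilon,\qquad E^*|M_i-1|^2\le2\tau^2+8\epsilon. \tag{15}$$

For $z$ in column $i$, put $a_z=\sum_{\mathbf z\ni z}\pi(\mathbf z)M_i(\mathbf z)$, which is $\mathcal G_z$-measurable. Telescoping the product and using (12), we get

$$E^*M-1=\mathrm i\tau m^{-1/2}E\sum_za_zb_z\sigma_z. \tag{16}$$

By the Cauchy–Schwarz inequality,

$$|a_z-\pi_z|^2\le\pi_z\sum_{\mathbf z\ni z}\pi(\mathbf z)|M_i-1|^2 .$$

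Where $\pi_z\le2\bar p/n$, we sum this bound using (15). Elsewhere it is at most $9\pi_z^2\le36(\pi_z-\bar p/n)^2$. With (13), we obtain

$$E\sum_z|a_z-\bar p/n|^2\le C(\eta+\tau^2+\epsilon)\,m\bar p/n .$$

Replace $a_z$ by $\bar p/n$ in (16), and bound the error by (14). The main term has modulus

$$\tau m^{-1/2}(\bar p/n)\sqrt\lambda\sum_Qc_Q\ge\tau s/4 .$$

Therefore

$$4\epsilon\ge\tau s\Big(\frac14-C\sqrt{\eta+\tau^2+\epsilon}\Big).$$

For small $\eta$ and $\tau$, either $\epsilon$ exceeds a positive constant or $\epsilon\ge\tau s/32$. This completes the proof of the theorem. ∎

The two conditions of corollary 4.1 are equivalent to $\kappa>0$. Its last statement follows by conditioning on the singular observations and applying lemma 5.2.

## 6. Example and application

In the soil measurements that motivate [13], cavities produce atoms and tractor tracks produce lines. Suppose that $\beta=2$. By theorem 3.1, any $n^a$ lines with $a<1/3$ can be removed, whatever their positions and masses, and the exponent $1/3$ cannot be improved. For $\beta=3/2$ the critical exponent is $1/4$ for lines and $3/10$ for atoms.

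If the relation along a track is a curve with $\alpha=2$, and $\beta=2$, theorem 4.1 gives $\Delta_n\asymp n^{-1/30}$. For Lipschitz curves, $\Delta_n$ stays away from zero however smooth $f$ is.

These figures can be compared with a direct use of lemma 5.1 on a uniform grid, knowing only the number of undetected points. That argument hides $o(n^{1/2-d/(4\beta)})$ points, or $o(n^{1/4})$ when $d=\beta=2$. In the examples with $\beta=2$, their number can be close to $n^{1/3}$.

Whenever the error of our map tends to zero, its output can be coupled with a clean Poisson sample so that the two coincide with probability tending to one. Take least squares cross-validation with a kernel satisfying the assumptions of Stone [15], and fix $f$. Stone's theorem states that, for a bounded density with bounded marginals, the integrated square error at the selected window divided by its minimum over all windows tends to one almost surely. For the estimation of $f/\int f$ from our output, this ratio therefore tends to one in probability. In the same way, the selected window and the estimate keep their joint limit laws, tests keep their asymptotic level and power, and confidence bands keep their asymptotic coverage.

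## 7. Conclusions

We have found when observations of a mixed measure can replace a sample of its continuous part: through the critical exponent for atoms and lines in the plane, and through the order of the optimal error for arbitrary points on smooth graphs. No knowledge of the location or the mass of the singular part is needed.

The maps use the parameters of the classes and exact observations, and we make no claim about their computational cost. Theorem 3.1 leaves open the window $q=n^{a^*+o(1)}$. The lower bound of theorem 4.1 uses singular observations that are not identically distributed. For independent observations from a measure on curved graphs, corollary 4.1 gives a sufficient condition, and we do not know whether it is necessary.
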